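\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observ}{Observation}
\newtheorem{proposition}{Proposition}

\newcommand{\lca}{\mathsf{lca}}
\newcommand{\qab}{\mathsf{ab|cd}}
\newcommand{\qac}{\mathsf{ac|bd}}
\newcommand{\qad}{\mathsf{ad|bc}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Quartet Consistency Under the Duplication-Loss-Coalescence Model Follows from Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The duplication-loss-coalescence model (DLCoal) describes gene families that are subject to gene duplication, gene loss, and incomplete lineage sorting. Markin and Eulenstein showed that four genes, sampled uniformly from four species under this model, display the species quartet more often than either alternative. The statistical consistency of ASTRAL-one follows. Their proof, like the later one by Hill, Legried, and Roch, enumerates the ways in which the four genes can share ancestral loci. In this work we give a short proof that needs no enumeration and treats balanced and caterpillar species trees together. The ancestral loci of two genes from sister species can be generated by a coin toss that makes them either independent or equal. Independent loci give the species quartet probability exactly $1/3$, and equal loci give it probability at least $1/3$. As in the analysis of Markin and Eulenstein, the coalescence bounds of the model apply to the four sampled lineages. A separate example shows that the statement can fail when all unsampled lineages are conditioned jointly with them.
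\end{abstract}

\section{Introduction}

The history of a gene often differs from the history of the species that carry it. A method that estimates a species tree from gene trees is therefore expected to be \emph{statistically consistent} under a model of this discordance: its output should converge to the true tree as gene trees accumulate. For incomplete lineage sorting the standard model is the multispecies coalescent (MSC)~\cite{RY}. Under MSC the likeliest gene tree quartet on any four species is the one displayed by the species tree~\cite{ADR}, and this is the reason why the quartet-based method ASTRAL~\cite{Astral} is consistent.

Legried et al.~\cite{LMWR} established the same property of quartets under gene duplication and loss. It yields the consistency of \emph{ASTRAL-one}, which keeps one random gene per species. Markin and Eulenstein~\cite{ME} then treated the duplication-loss-coalescence (DLCoal) model of Rasmussen and Kellis~\cite{RK}, which combines the two sources of discordance. Hill et al.~\cite{HLR} gave a quantitative proof and derived sample complexity bounds from it. Both DLCoal proofs partition the sampled genes according to their ancestral loci at one speciation. There are fifteen partitions for a balanced species tree and five for a caterpillar. The work consists of comparing their probabilities and analyzing the coalescent on the locus trees that each one allows.

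In this work we prove the theorem of Markin and Eulenstein without these partitions. First, we show that $\qab$ has probability at least $1/3$ whenever the lineages $a$ and $b$ start from the same locus. Second, we write the law of the ancestral loci of $a$ and $b$ as a mixture of two independent uniform choices and a single repeated choice. The first step handles the repeated choice, and symmetry handles the independent choices. We never need the distribution of the locus tree above the speciation, its shape, or the positions of its duplications. We do not aim at the quantitative bounds of~\cite{HLR}.

Several ingredients have earlier sources, although we prove them here. The symmetry behind the value $1/3$ is classical for MSC~\cite{ADR}. Conditioning on the $l$ loci at a speciation, and the bound $x\ge 1/l$ on the probability $x$ that two genes descend from the same one, are due to Legried et al.~\cite[Lemma~1]{LMWR}. Discarding the coalescences below that speciation is an idea of Hill et al.~\cite[Lemma~2]{HLR}. Finally, explicit expressions that are linear in $x$ are checked at the endpoints of $[1/l,1]$ in~\cite[Lemma~7]{ME}; see also~\cite{Legried}. Our contribution is to read the two endpoints as sampling procedures and to apply them to the whole quartet probability, so that no such expression has to be derived.

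\section{Preliminaries}

Rooted trees are binary and have a \emph{root edge} above the root. Their edge lengths are arbitrary positive numbers, measured in coalescent units. We write $p\preceq q$ if $p$ equals $q$ or descends from it, and $\lca$ for the least common ancestor. The two \emph{sides} of an internal vertex are its two child edges, each taken with everything below it.

\paragraph{Quartets.} The three unrooted binary trees on $a,b,c,d$ are the \emph{quartets} $\qab$, $\qac$, and $\qad$. We write $\qab\in G$ if $G$ displays $\qab$. An unrooted binary tree is determined by the quartets that it displays~\cite{SS}.

\subsection{The DLCoal model}

\paragraph{Species tree.} The species tree $S$ is a fixed rooted tree whose leaves are the species.

\paragraph{Locus tree.} One locus enters the top of the root edge of $S$. Moving downwards, each locus independently duplicates at rate $\lambda\ge0$, is lost at rate $\mu\ge0$, and passes to both sides of every speciation that it reaches. The locus tree $L$ records this history. At a duplication, the edge of $L$ that carries the new locus is called a \emph{daughter edge}.

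For a vertex $w$ of $S$, we call the vertices of $L$ located at $w$ the \emph{$w$-loci}. If $w$ is a leaf, these are the \emph{genes} of that species. For a gene $g$ of a species below $w$, we denote by $g_w$ the $w$-locus from which $g$ descends.

\paragraph{Gene tree.} The gene tree $G$ has the genes as its leaves. It arises from the following process within $L$.

\subsection{MSC and bounded MSC (b-MSC)}\label{sec:bmsc}

Start gene lineages at some vertices of $L$, not necessarily distinct, and follow them upwards. Under MSC each pair of lineages in the same edge coalesces at rate one, and the root edge is extended until a single lineage remains. The \emph{b-MSC} is this process conditioned on the \emph{bounds}: at most one lineage may leave the top of each daughter edge. The bounds hold with positive probability.

Given $L$ and four genes from distinct species, the quartet that $G$ displays on them is distributed according to the b-MSC started at those four genes. This is the rule by which Markin and Eulenstein evaluate quartet probabilities~\cite[Section~3 and the proof of Lemma~3]{ME}, and it is what we mean by DLCoal in our theorems. Section~\ref{sec:unsampled} discusses the alternatives. The only other property of $G$ that we use is that it follows the ordinary MSC when $L$ has no duplications.

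\subsection{ASTRAL-one}

ASTRAL-one restricts each input tree to one gene, chosen uniformly and independently, from each species present in it. It returns an unrooted binary tree that shares the largest total number of quartets with the restricted trees. The exact version searches over all trees. The constrained version searches over the trees whose bipartitions belong to a set that includes those of the restricted input trees.

\section{Quartet inequalities under b-MSC}\label{sec:ineq}

Fix $L$. Let $F(p,q,r,s)$ be the probability that the b-MSC produces $\qab$ when the lineages $a,b,c,d$ start at the vertices $p,q,r,s$, respectively. Note that this value depends only on the part of $L$ above these vertices.

The b-MSC treats all labels alike, and the permutations of any three labels act transitively on the three quartets. Hence we have the following.

\begin{observ}\label{obs:third}
If the starting vertices of three lineages are exchangeable, given that of the fourth, then the mean of $F$ is $1/3$. In particular, $F=1/3$ whenever three of its arguments coincide.
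\end{observ}

Next, we show that moving the starting vertices upwards cannot increase $F$, provided that the pairs $\{a,b\}$ and $\{c,d\}$ do not meet on the way.

\begin{lemma}\label{lem:lift}
Let $K$ be a set of pairwise incomparable vertices of $L$. For a vertex $p$, let $p'$ be the member of $K$ with $p\preceq p'$ if there is one, and let $p'=p$ otherwise. Suppose that no edge below $K$ lies both above one of $p,q$ and above one of $r,s$. Then
\[
F(p,q,r,s)=\pi+(1-\pi)F(p',q',r',s')\ \ge\ F(p',q',r',s'),
\]
where $\pi$ is the probability that the b-MSC started at $p,q,r,s$ has a coalescence below $K$.
\end{lemma}

\begin{proof}
A coalescence below $K$ can only join $a$ with $b$ or $c$ with $d$, and either one forces $\qab$. If $\pi<1$, condition on there being no such coalescence. This fixes the number of lineages in every edge below $K$, so the bounds on these edges impose nothing further. By the Markov property, what remains is the MSC started at $p',q',r',s'$ and conditioned on the remaining bounds. This is the b-MSC started at those vertices.
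\end{proof}

\begin{lemma}\label{lem:equal}
If $p=q$ or $r=s$, then $F(p,q,r,s)\ge1/3$.
\end{lemma}

\begin{proof}
By symmetry assume $p=q$, and let $k$ be the lower of $\lca(p,r)$ and $\lca(p,s)$. Lemma~\ref{lem:lift} applies with $K=\{k\}$ and moves at least three starting vertices to $k$. Now use Observation~\ref{obs:third}.
\end{proof}

\section{Consistency of ASTRAL-one}\label{sec:main}

\begin{theorem}[Markin and Eulenstein~\cite{ME}]\label{thm:astral}
Let $\cG$ consist of independent DLCoal gene trees on a species tree $S$. The probability that ASTRAL-one, exact or constrained, recovers the unrooted topology of $S$ from $\cG$ tends to $1$ as $|\cG|\to\infty$.
\end{theorem}

This is a consequence of the following statement about quartets, in which $S$ may have any number of leaves.

\begin{theorem}[Markin and Eulenstein~\cite{ME}]\label{thm:main}
Suppose that $S$ displays $AB|CD$. Let $G$ be a DLCoal gene tree on $S$, conditioned on having a gene in each of $A,B,C,D$. Choose genes $a,b,c,d$ from these species uniformly and independently. Then
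\[
P[\qab\in G]>P[\qac\in G]=P[\qad\in G].
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:astral} from Theorem~\ref{thm:main}]
With positive probability there are no duplications or losses, and the lineages entering each edge coalesce within it. Then $G$ contains every species and has the topology of $S$. Almost surely, therefore, $S$ eventually belongs to the search space. By Theorem~\ref{thm:main} and the law of large numbers, on every set of four species the quartet of $S$ eventually occurs in more restricted input trees than either alternative. Every other candidate differs from $S$ on some quartet, and so has a strictly smaller score.
\end{proof}

We turn to Theorem~\ref{thm:main}. All probabilities below are conditioned on the presence of the four species. The claim is unaffected by exchanging the two pairs of species, or the two species within a pair. We may thus assume that, for
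\[
u=\lca(A,B),\qquad v=\lca(A,B,C),
\]
the species $A$ and $B$ lie on one side of $v$ and $C$ lies on the other. Further, $D$ either lies on the side of $C$ (the balanced shape) or is not below $v$ (the caterpillar shape). In the latter case we set $d_v:=d$.

\subsection{Ancestral loci}

For an internal vertex $w$ of $S$, let $\cH_w$ be the history outside the two sides of $w$. That is, $\cH_w$ consists of the part of $L$ that lies outside these sides, including the $w$-loci, and of the genes sampled from the species that are not below $w$.

\begin{observ}\label{obs:sym}
Given $\cH_w$, the histories on the two sides of $w$, including the genes sampled there, are independent. The law of each is invariant under permutations of the $w$-loci.
\end{observ}

Indeed, on each side the $w$-loci start independent copies of one duplication-loss process, and the two sides evolve independently. The presence of the four species is a conjunction of a condition on $\cH_w$ and a separate condition on each side. Neither these conditions nor the uniform sampling distinguishes between the $w$-loci.

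In particular, taking $w=u$, we find that
\begin{equation}\label{eq:iid}
\text{given $\cH_u$, the loci $a_u$ and $b_u$ are independent and uniform among the $u$-loci.}
\end{equation}

\begin{lemma}\label{lem:mix}
Given $\cH_v$, the law of $(a_v,b_v)$ is a mixture of the following two laws:
\begin{enumerate}
\item[(i)] two independent uniform $v$-loci;
\item[(ii)] one uniform $v$-locus, taken twice.
\end{enumerate}
The same holds for $(c_v,d_v)$ if $D$ is below $v$.
\end{lemma}

\begin{proof}
Let $l$ be the number of $v$-loci. By~\eqref{eq:iid}, given $\cH_u$, the loci $a_v$ and $b_v$ are independent and have a common distribution $(\theta_1,\dots,\theta_l)$. They coincide with probability $\sum_j\theta_j^2\ge1/l$. Since $\cH_u$ determines $\cH_v$, averaging gives
\[
x:=P[a_v=b_v\mid\cH_v]\ \ge\ 1/l.
\]
By Observation~\ref{obs:sym}, the law of $(a_v,b_v)$ given $\cH_v$ is constant on the pairs of equal loci and constant on the pairs of distinct loci. Such a law is determined by $x$. Laws (i) and (ii) are of this kind, with $x=1/l$ and $x=1$, so their mixtures realize every $x\in[1/l,1]$. For $(c_v,d_v)$, replace $u$ by $\lca(C,D)$.
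\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Below $u$, neither $a$ nor $b$ shares an edge with another sampled lineage. Given $\cH_u$, the quartet is therefore generated by the b-MSC started at $a_u,b_u,c,d$. By~\eqref{eq:iid}, exchanging the labels $a$ and $b$ preserves its law, so
\[
P[\qac\in G]=P[\qad\in G].
\]
It remains to show that $P[\qab\in G]>1/3$.

Condition on $\cH_v$. Then $F(a_v,b_v,c_v,d_v)$ is a fixed function of the pairs $(a_v,b_v)$ and $(c_v,d_v)$, which are independent by Observation~\ref{obs:sym}. By Lemma~\ref{lem:mix}, we may generate each pair by first tossing its own biased coin to choose between (i) and (ii). (If $D$ is not below $v$, the second coin is not needed, since $d_v$ is fixed and $c_v$ is uniform.) If some coin chooses (ii), then $F\ge1/3$ by Lemma~\ref{lem:equal}. Otherwise $a_v,b_v,c_v$ are uniform and are independent of each other and of $d_v$, so $F$ has mean $1/3$ by Observation~\ref{obs:third}. Averaging over the coins and over $\cH_v$, we obtain
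\begin{equation}\label{eq:top}
E\big[F(a_v,b_v,c_v,d_v)\big]\ge1/3.
\end{equation}

Since neither $C$ nor $D$ lies on the side of $v$ that contains $A$ and $B$, Lemma~\ref{lem:lift} applies with $K$ equal to the set of $v$-loci. It gives
\begin{equation}\label{eq:lift}
F(a,b,c,d)\ge F(a_v,b_v,c_v,d_v).
\end{equation}
With positive probability there are no duplications or losses, and then~\eqref{eq:lift} is strict. Indeed, its right side is $1/3$ because $a_v=b_v=c_v$, and $\pi>0$ because $a$ and $b$ travel together from $u$ to $v$. Taking expectations in~\eqref{eq:lift} and using~\eqref{eq:top}, we conclude that $P[\qab\in G]=E[F(a,b,c,d)]>1/3$. \qed

\section{Bounds on unsampled lineages}\label{sec:unsampled}

This section is not part of the proof. It concerns the rule of Section~\ref{sec:bmsc}, which imposes the bounds on the four sampled lineages. There are two natural ways to impose them on the lineages of all genes instead. Our proof covers the first, and for the second the statement is false.

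\subsection{Conditioning edge by edge}

Suppose that the coalescent in each daughter edge is conditioned separately, given the lineages that enter it. Within one edge the sequence of merging pairs is independent of the waiting times. Hence the topology of $G$ is that of an ordinary MSC in which the daughter edges have infinite length. Its restriction to four genes is the same process started at those four genes. Sections~\ref{sec:ineq} and~\ref{sec:main} apply to this process unchanged, so both theorems hold.

\subsection{Conditioning all lineages jointly}

Suppose that the MSC of all genes is conditioned on all bounds at once, as in~\cite{RK}. The unsampled genes then influence the law of the sampled quartet, an effect that the computations in~\cite{ME} leave out. With the arbitrary edge lengths allowed there and here, it can reverse the inequality.

\begin{proposition}
If all lineages are conditioned jointly, then there are rates and positive edge lengths on $S=(((A,B),C),D)$ for which $\Delta:=P[\qab\in G]-P[\qac\in G]<0$.
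\end{proposition}

\begin{proof}
Let $\mu=1$ and $\lambda=\eta$, where $\eta$ is small. Give the edge above $B$ length $1$, the edge above $u$ length $\varepsilon$, and every other edge length $\eta$. For fixed $\eta$, the value $\Delta$ is continuous at $\varepsilon=0$: the probability of a duplication or loss on the edge above $u$ tends to zero, and for each fixed history the coalescent probabilities are continuous. So we may set $\varepsilon=0$, in which case $A,B,C$ all separate at $v$.

If $a_v=b_v=c_v$, the three quartets are equally likely. Thus only histories with a duplication above $v$ contribute to $\Delta$. Up to an error of $O(\eta^3)$, we may assume that there is one such duplication and that all other events are losses on the edge above $B$. Then $a,b,c$ descend from the daughter edge independently, each with probability $1/2$. If at most two sampled genes descend from it, the unsampled genes do not matter: two such genes form a cherry, and with fewer the quartet follows the ordinary MSC. These configurations cancel under the exchange of $b$ and $c$.

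In the remaining configurations, $d$ and exactly one pair from $\{a,b,c\}$ descend from the daughter edge. The duplication is then at some height $z\eta$ above the root of $S$, where $0<z<1$. Let $k$ be the number of lineages in the new locus at $v$. We have $k=2$ if $B$ has lost this locus, and $k=3$ otherwise. Let $\delta_k$ be the probability that the pair coalesces below the root of $S$. If it does not, the pair and $d$ are exchangeable. Hence the pairs $ab$, $ac$, $bc$ contribute $\delta_k$, $-\delta_k$, $0$ to $\Delta$, respectively.

The bound requires $k$ coalescences. To leading order in $\eta$, the MSC probabilities of meeting it with $0,\dots,k-1$ of them below the root of $S$ are
\[
\eta^2\left(\tfrac32z^2,\ z\right)\quad\text{for }k=2,
\qquad
\eta^3\left(3z^3,\ \tfrac92z^2,\ \tfrac32z\right)\quad\text{for }k=3.
\]
A single coalescence among three lineages joins a given pair with probability $1/3$. Therefore, as $\eta\to0$,
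\[
\delta_2\to\frac{z}{\frac32z^2+z}=\frac1{1+\frac32z},
\qquad
\delta_3\to\frac{\frac32z^2+\frac32z}{3z^3+\frac92z^2+\frac32z}=\frac1{1+2z}.
\]
The pairs $ab$ and $ac$ are equally likely. The pair $ab$ forces $k=3$, whereas for $ac$ we have $k=2$ with a positive probability that depends on neither $\eta$ nor $z$. Consequently, for some constant $\kappa>0$,
\[
\Delta=\kappa\eta^2\int_0^1\left(\frac1{1+2z}-\frac1{1+\frac32z}\right)dz+o(\eta^2),
\]
which is negative for small $\eta$.
\end{proof}

The tree in this example is not ultrametric. We make no claim about joint conditioning of all lineages on ultrametric species trees.

\end{document}
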